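# AFFINE SLICE: A SHORT PROOF OF THE REPRESENTATION THEOREM BY PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model is an Affine SLICE when, for each feature, all of its centered perturbation curves are convex combinations of two fixed curves. Anonymous (2027) shows that these models are exactly the sums of an additive model and a multi-affine polynomial in bounded univariate functions. That proof, like the classical interpolation argument for multilinear forms, solves for the unknown dependence on the context. To do so it chooses a second reference point for each feature and divides by the distance between the two curves there. This note proves the full theorem without solving for anything. Applying a linear projection to the defining identity leaves the model unchanged and replaces the unknown coefficients by polynomials. The result is one induction with a one-line step. It needs no lemmas, change of variables, second reference point or case distinction.

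## 1 INTRODUCTION

**From perturbation curves to a formula.** A perturbation curve records how a prediction changes when one feature moves away from a reference value and the other features, called the context, stay fixed. Anonymous (2027) asks which models keep all such curves on a segment between two boundary curves. The answer is their Theorem 1, on which their trainable architecture rests. The hypothesis concerns one feature at a time, and the position of a curve on its segment may be any continuous function of the context. The conclusion is a single formula with finitely many interaction coefficients.

**Existing proofs.** The work lies in removing these unknown functions of the context. The usual method is to compute them. One evaluates the model at two values of a feature, subtracts, and divides by the distance between the boundary curves. This requires a point where the boundaries differ, and a separate treatment of features that have no such point.

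**Projecting instead of solving.** The unknown functions never need to be computed. Let $a$ and $b$ be vectors, and suppose that $a+u(t)b$ lies in a subspace $M$ for every $t$. A linear projection $P$ onto $M$ fixes each of these vectors, so

$$a+u(t)\,b=Pa+u(t)\,Pb .$$

Whatever $a$ and $b$ were, they can be replaced by members of $M$. Using this once per feature gives the formula.

**Contributions.** This note gives a self-contained proof of both directions of the theorem under its original hypotheses, and identifies the steps of earlier arguments that become unnecessary. The theorem is due to Anonymous (2027), and projecting an identity is a standard device. The contribution is the proof obtained by combining them.

## 2 RELATED WORKS

**The original proof.** Anonymous (2027, Appendix A.1) first subtracts an additive function from the model. One lemma shows that the remainder factors through the width functions $w_i$, the differences of the boundary curves. This involves constructing a function on new coordinates and proving it well defined and separately affine. A second lemma shows that separately affine functions are multi-affine. Its induction forms an intercept and a difference quotient and verifies that both inherit the hypothesis. That lemma assumes each coordinate takes a nonzero value, so features with $w_i\equiv0$ must be set aside before it is applied. I keep the idea of subtracting an additive part and use neither lemma. My converse is a condensed version of theirs, with compactness in place of an explicit estimate.

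**Multilinear forms and interpolation.** Representations of this kind are classical in multiattribute utility theory. Utility independence leads to the multilinear form (Keeney & Raiffa, 1976; Fishburn & Keeney, 1975). Forms with different univariate functions in the additive and product terms appear as the bilateral and diagonal decompositions (Fishburn, 1974; Farquhar, 1975). Bell (1979) and Tamura & Nakamura (1983) obtain decompositions by interpolating between conditional utility functions. In algebra, Khare & Sah (2026, Proposition 1.4) record that separately affine maps are multi-affine over any unital commutative ring, citing Khare and Tikaradze for the proof.

The shortest earlier argument I know for such results iterates a two-point interpolation formula, the pivotal decomposition (see Marichal & Teheux, 2014, Section 1). I have not seen it written out for Affine SLICE, but it adapts readily and is the fairest benchmark. In the notation of Section 3, put $F=f-\sum_j l_j$ and $w_i=v_i-l_i$. If $w_i\not\equiv0$, choose $d_i$ with $w_i(d_i)\ne0$, solve for $r_i$ at $x_i=d_i$, and substitute back to get

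$$F(\boldsymbol x)=\Big(1-\frac{w_i(x_i)}{w_i(d_i)}\Big)F(c_i,x_{-i})+\frac{w_i(x_i)}{w_i(d_i)}\,F(d_i,x_{-i}).$$

If $w_i\equiv0$, use $F(\boldsymbol x)=F(c_i,x_{-i})$ instead. Then iterate over the features and multiply out. The proof in this note keeps the iteration. It drops the choice of $d_i$, the case distinction, the derivation of the interpolation formula and the expansion (Table 1).

**Projection arguments.** Applying a projection to an identity in order to improve its coefficients is familiar from the finiteness theorem of invariant theory (Hilbert, 1890), where the projection is now called the Reynolds operator. It also gives a standard proof that $(V\otimes B)\cap(A\otimes W)=V\otimes W$ for subspaces $V\subseteq A$ and $W\subseteq B$. I borrow the idea from these arguments but invoke neither result.

Table 1: Steps used to derive the representation. ✓ marks a step that is needed.

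| Step | Original proof | Two-point interpolation | This note |
|---|---|---|---|
| Pass to new coordinates and check well-definedness | ✓ | – | – |
| Verify the hypothesis again for the coefficients | ✓ | – | – |
| Choose a second reference point | ✓ | ✓ | – |
| Solve for the context-dependent coefficient | ✓ | ✓ | – |
| Treat $w_i\equiv0$ separately | ✓ | ✓ | – |
| Take a linear projection | – | – | ✓ |
| Induct over the features | ✓ (twice) | ✓ | ✓ |

## 3 THE REPRESENTATION OF AFFINE SLICE MODELS

**Notation.** Write $[N]=\{1,\dots,N\}$ and $[0]=\emptyset$. The domain is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, with each $\mathcal X_i\subset\mathbb R$ compact, and a center $\boldsymbol c\in\mathcal X$ is fixed. Deleting coordinate $i$ from $\boldsymbol x$ gives $x_{-i}\in\mathcal X_{-i}$, and replacing that coordinate by $t$ gives $(t,x_{-i})$. An empty product equals $1$, and a function of no variables is a constant. As in Anonymous (2027), the functions in the definition and the theorem are continuous.

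### 3.1 AFFINE SLICE

The following combines Definitions 1 and 3 of Anonymous (2027).

**Definition 1.** A function $f:\mathcal X\to\mathbb R$ is an *Affine SLICE* if for every $i\in[N]$ there are $l_i,v_i:\mathcal X_i\to\mathbb R$, both vanishing at $c_i$, and $r_i:\mathcal X_{-i}\to[0,1]$ such that, for all $\boldsymbol x\in\mathcal X$,

$$f(\boldsymbol x)-f(c_i,x_{-i})=\big(1-r_i(x_{-i})\big)\,l_i(x_i)+r_i(x_{-i})\,v_i(x_i).\tag{1}$$

**Theorem 1** (Anonymous, 2027). *The Affine SLICE functions on $\mathcal X$ are exactly those of the form*

$$f(\boldsymbol x)=\alpha_\emptyset+\sum_{i=1}^N g_i(x_i)+\sum_{\substack{S\subseteq[N]\\|S|\ge2}}\alpha_S\prod_{j\in S}u_j(x_j),\tag{2}$$

*with $\alpha_S\in\mathbb R$, $g_i:\mathcal X_i\to\mathbb R$ and $u_i:\mathcal X_i\to[-1,1]$.*

Appendix A contains the complete proof.

### 3.2 OBSERVATIONS ON THE PROOF

**Additive models need no separate argument.** If $l_i=v_i$ for every $i$, the proof takes $u_i=0$ and concludes that $f-\sum_i l_i$ is constant. This is the nontrivial direction of Proposition 1 of Anonymous (2027), which is proved separately there.

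**More boundary curves need no new step.** Suppose the right side of Eq. (1) is replaced by $l_i(x_i)+\sum_{p=1}^{n_i}r_{ip}(x_{-i})\,u_{ip}(x_i)$, and set $u_{i0}=1$. In Appendix A, let $M_k$ be spanned by the products $\prod_{j\le k}u_{jp_j}(x_j)$ with $0\le p_j\le n_j$. The inductive step becomes $F_t=Pa+\sum_{p\ge1}u_{kp}(t)\,Pb_p$, and again $f-\sum_i l_i\in M_N$. The $u_{ip}$ may be linearly dependent. Interpolation would first have to remove the dependencies, find suitable nodes and invert a matrix for each feature.

## 4 DISCUSSION AND CONCLUSION

The representation theorem follows from the fact that a linear projection fixes its range. Compared with the original proof, both lemmas disappear. The gain over two-point interpolation is smaller, since that argument is already short, but the induction now runs directly on the defining identity and treats all features alike. The cost is that the proof gives no formula for the coefficients $\alpha_S$, whereas interpolation expresses them through values of $f$ and the boundary curves. The theorem asserts only that the coefficients exist, so none of its content is lost.

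## AI USE STATEMENT

This note was written by an AI system. Its descriptions of the utility-theory literature and of Hilbert's argument rest on abstracts and recollection rather than on the full texts. The proof depends on no cited result.

## A THEORETICAL RESULTS

### A.1 PROOF OF THE REPRESENTATION THEOREM

**Theorem 1** (restated). *A function $f:\mathcal X\to\mathbb R$ satisfies Definition 1 if and only if it has the form (2) with $|u_i|\le1$ for all $i$.*

*Proof.* **From the curves to the formula.** Assume Eq. (1). By compactness, some $K>0$ bounds every $|v_i-l_i|$. Put $u_i=(v_i-l_i)/K$, so that $|u_i|\le1$, and put $F(\boldsymbol x)=f(\boldsymbol x)-\sum_j l_j(x_j)$. For each $i$, Eq. (1) then reads

$$F(\boldsymbol x)=a_i(x_{-i})+u_i(x_i)\,b_i(x_{-i}),\tag{3}$$

where $a_i(x_{-i})=f(c_i,x_{-i})-\sum_{j\ne i}l_j(x_j)$ and $b_i=Kr_i$.

Let $M_k$ be the space of functions of $x_1,\dots,x_k$ spanned by the products $\prod_{j\in S}u_j(x_j)$ with $S\subseteq[k]$. We show by induction on $k$ that *fixing $x_{k+1},\dots,x_N$ at any values turns $F$ into a member of $M_k$.* For $k=0$ this holds because $M_0$ consists of the constants.

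Let $k\ge1$ and fix $x_{k+1},\dots,x_N$. Then $a_k$ and $b_k$ become functions $a$ and $b$ of $x_1,\dots,x_{k-1}$. Fixing also $x_k=t$ turns $F$ into a function $F_t$, which lies in $M_{k-1}$ by the induction hypothesis. Let $P$ be a linear projection of the finite-dimensional space $M_{k-1}+\operatorname{span}\{a,b\}$ onto $M_{k-1}$ (extend a basis of $M_{k-1}$ and send the added vectors to zero). By Eq. (3), for every $t\in\mathcal X_k$,

$$F_t=PF_t=Pa+u_k(t)\,Pb.\tag{4}$$

Here $Pa$ and $Pb$ lie in $M_{k-1}$ and do not depend on $t$. So the right side, as a function of $(x_1,\dots,x_{k-1},t)$, lies in $M_k$. This completes the induction.

For $k=N$ we obtain $F(\boldsymbol x)=\sum_{S\subseteq[N]}\alpha_S\prod_{j\in S}u_j(x_j)$. This is Eq. (2) with $g_i=l_i+\alpha_{\{i\}}u_i$, and both $g_i$ and $u_i$ are continuous.

**From the formula to the curves.** Assume Eq. (2) and fix $i$. The interaction terms containing feature $i$ sum to $u_i(x_i)\,b(x_{-i})$ for a continuous function $b$. By compactness, $|b|\le B$ for some $B>0$. With $\tilde g=g_i-g_i(c_i)$ and $\tilde u=u_i-u_i(c_i)$, we have

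$$f(\boldsymbol x)-f(c_i,x_{-i})=\tilde g(x_i)+b(x_{-i})\,\tilde u(x_i).\tag{5}$$

Take $l_i=\tilde g-B\tilde u$, $v_i=\tilde g+B\tilde u$ and $r_i=(B+b)/(2B)$. These functions are continuous, $l_i$ and $v_i$ vanish at $c_i$, and $0\le r_i\le1$. Finally, $(1-r_i)l_i+r_iv_i=\tilde g+b\tilde u$, so Eq. (5) is Eq. (1). ∎
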